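# SHARP LOWER BOUNDS FOR TIMELY DETECTION OF MULTIPLE TRANSIENT CHANGES

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sequence of $n$ independent observations switches between a known in-control density $f$ and a known out-of-control density $g$ with the same support. The familywise method of Baron and Malov guarantees that every reported interval overlaps a transient change. We require every alarm to fall inside a change, and we find the least $L$ for which a randomized procedure can then detect all changes of length at least $L$. If $f/g$ is bounded away from zero and has finite variance under $g$, then $L$ is of order $n^{2/3}(\log n)^{1/3}$, with the same exact constant for sequential and retrospective procedures. If, in addition, the changes are known to be $d$ observations apart, where $\log n\ll d\le n^{1/2-\eta}$, then $L$ is $O(\log n)$ retrospectively but of order $\sqrt n$ sequentially, again with an exact constant. Exact asymptotics are also obtained for a shift in the normal mean. Finally, when $f/g$ has moments of all real orders, we let each alarm refer to a window of width $\omega\log n$. Then $L=O(\log n)$ if $\omega$ exceeds the reciprocal of the Kullback–Leibler information, and $L$ grows as an explicit power of $n$ if $\omega$ is below it.

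## 1. Introduction to timely alarms

A transient change is a period during which a process leaves its base distribution before coming back to it. An alarm may say that such a change has occurred recently, or it may say that the process is out of control at this very moment. The second statement is the one needed to set aside a specimen of contaminated water, to sell electricity during a price spike, or to label an observation as anomalous. This article determines how long the changes must last if each is to receive an alarm of the second kind.

Baron and Malov [1] proposed a self-correcting CUSUM procedure for an unknown number of transient changes. It controls the probability that some reported interval fails to overlap a true change, whatever the lengths of the changes and the gaps between them. Its threshold is asymptotic to $\log n$ [2]. An alarm therefore typically rests on about $I^{-1}\log n$ observations, where $I$ is the Kullback–Leibler information. The guarantee does not say which of these observations are out of control.

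Detection before a transient change ends is studied in [6, 8, 17, 19]. The Shewhart rule maximizes the probability of stopping at the first disturbed observation [14], and a truncated Shiryaev–Roberts rule is optimal, under an average criterion, for longer admissible windows [18]. In these works, false alarms are measured before the change or in its absence, so a late alarm is only a miss. The gap between overlapping a signal and pointing at it is known in neuroimaging as the spatial specificity paradox [7]. Optimal familywise procedures for a fixed number of simple hypotheses are computed in [16]. We know of no earlier lower bound on the duration of changes that accounts for alarms at all in-control times.

Here we show that the overlap guarantee of [1] can be strengthened in this way only at a polynomial cost, and we construct procedures that attain the lower bounds. The table gives the order of the shortest duration at which all changes can be detected. Its first two rows assume that $f/g$ is bounded away from zero and has finite variance under $g$. The last two assume that $f/g$ has moments of all real orders.

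| An alarm refers to | Gaps between changes | Retrospective | Sequential |
|---|---|---|---|
| one observation | arbitrary | $n^{2/3}(\log n)^{1/3}$ | $n^{2/3}(\log n)^{1/3}$ |
| one observation | at least $d$, $\log n\ll d\le n^{1/2-\eta}$ | $O(\log n)$ | $n^{1/2}$ |
| $\omega\log n$ observations, $0<\omega I<1$ | arbitrary | $n^{\ell^*+o(1)}$, $\ell^*>0$ | $n^{\ell^*+o(1)}$ |
| $\omega\log n$ observations, $\omega I>1$ | arbitrary | $O(\log n)$ | $O(\log n)$ |

In particular, the resolution $I^{-1}\log n$ of the CUSUM cannot be improved by any constant factor without losing the ability to detect all changes of logarithmic length.

Several ingredients are borrowed. The amount of contamination that can go unnoticed is the subject of sparse mixture detection [3, 5, 10]. Estimating the number of true null hypotheses is a classical way to improve the Bonferroni method [9]. Our algorithms use systematic sampling [11] and an exponentially weighted moving average [15]. We analyze the latter by telescoping sums, in the manner of online gradient descent [20] and tracking forecasts [12].

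Section 2 defines the problem and gives two general lemmas. Arbitrary gaps are treated in Section 3, well separated changes in Section 4, and windows in Section 5.

## 2. Familywise error rates and the shortest detectable change

### 2.1. The model

Let $F\ne G$ be known, mutually absolutely continuous distributions with densities $f$ and $g$. Under $\mathbb P_D$, the observations $X_1,\ldots,X_n$ are independent, with
$$
X_t\sim G \ \text{ for } t\in D,\qquad X_t\sim F\ \text{ for } t\notin D .
$$
Intervals of time consist of integers. The *transient changes* are the maximal intervals $(a,b]$ contained in $D$. Let $\mathcal D_d$ be the class of configurations in which any two changes are separated by at least $d$ in-control observations. The class $\mathcal D_1$ contains all configurations, as in [1].

A procedure returns a set of alarms $A\subset\{1,\ldots,n\}$ and may use independent randomization. It is *sequential* if the decision about $t$ depends on the data only through $X_1,\ldots,X_t$. A *retrospective* procedure may use all the data.

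An alarm at $t$ asserts that its *window* $(t-w,t]$ meets $D$. The familywise false alarm rate and the familywise miss rate are
$$
\mathrm{FAR}=\sup_{D\in\mathcal D_d}\mathbb P_D\{\text{the window of some alarm is disjoint from } D\},
$$
$$
\mathrm{MR}(L)=\sup_{D\in\mathcal D_d}\mathbb P_D\{\text{some change of length}\ge L\text{ meets the window of no alarm}\}.
$$
The first is the error rate of [1] for reported intervals of length $w$. For $w=1$, the inequality $\mathrm{FAR}\le\alpha$ says that $A\subset D$ with probability at least $1-\alpha$.

Fix $\alpha,\beta>0$ with $\alpha+\beta<1$. Let $L_n^{\rm seq}(w,d)$ be the least $L$ for which some sequential procedure has
$$
\mathrm{FAR}\le\alpha\quad\text{and}\quad \mathrm{MR}(L)\le\beta . \tag{2.1}
$$
Define $L_n^{\rm ret}(w,d)\le L_n^{\rm seq}(w,d)$ in the same way for retrospective procedures. The two levels enter our results through
$$
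c=\log\frac{1-\beta}{1-\alpha-\beta},\qquad\text{so that}\qquad (1-\beta)(1-e^{-c})=\alpha. \tag{2.2}
$$

Write $R=f/g$, $R_t=R(X_t)$, and $R_J=\prod_{t\in J}R_t$. Let $\chi^2=\mathbb E_G(R-1)^2$. For $x>1$, let $\lambda(x)>0$ be the lower $(1/x)$-quantile of $R$ under $G$, so that
$$
G\{R<\lambda(x)\}\le 1/x\le G\{R\le\lambda(x)\}. \tag{2.3}
$$
As $x\to\infty$, this function decreases to $\lambda_\infty=\operatorname{ess\,inf}R\in[0,1)$. Sections 3 and 4 use the condition
$$
\lambda(x\log x)/\lambda(x)\to1\quad\text{as }x\to\infty. \tag{A}
$$
It holds whenever $\lambda_\infty>0$, in particular for finite alphabets. It also holds for $F=N(0,1)$ and $G=N(\mu,1)$ with $\mu>0$, where
$$
\lambda(x)\sim\exp\{-\mu\sqrt{2\log x}-\mu^2/2\}. \tag{2.4}
$$
By iteration and monotonicity, (A) gives $\lambda(x(\log x)^k)\sim\lambda(x)$ for every real $k$. It also implies that $\lambda$ is slowly varying, and so $\lambda(x)=x^{o(1)}$.

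### 2.2. Alarms generated by a clock

The first lemma reduces the construction of a procedure to the choice of an alarm intensity $p_t$.

**Lemma 2.1.** *Assume (A), and let $\log L/\log n$ converge to a number in $(0,1)$. Let $p_t$ be a function of $X_1,\ldots,X_{t-1}$ with $0\le p_t\le(\log n)^C/L$, for a constant $C$. Suppose that for some $\delta\in(0,1/2)$ and $c'<c$, uniformly in $D\in\mathcal D_d$, $N\le n$, and $a$,*
$$
\lambda(L)\sum_{t\le N,\ t\notin D}\mathbb E_Dp_t\le c'N/n+o(1), \tag{2.5}
$$
$$
\mathbb P_D\Big\{\sum_{t=a+1}^{a+L}p_t<1+\delta\Big\}=o(L/n)\quad\text{whenever }(a,a+L]\subset D. \tag{2.6}
$$
*Then $L_n^{\rm seq}(1,d)\le L$ for all large $n$.*

**Proof.** Put $x_n=L/(\log n)^{C+2}$ and $B=\{R\le\lambda(x_n)\}$, and define
$$
\tilde p_t=p_t\,\frac{\mathbf 1\{X_t\in B\}}{G(B)},\qquad T_t=\sum_{i\le t}\tilde p_i .
$$
By (2.3), $\tilde p_t\le(\log n)^{-2}$. Let $U$ be uniform on $(0,1)$. The *basic scheme* raises an alarm at $t$ if $(T_{t-1},T_t]$ contains a point of $U+\mathbb Z$.

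Given the data, an alarm at $t$ has probability $\tilde p_t$. Since $F(B)/G(B)\le\lambda(x_n)\sim\lambda(L)$, condition (2.5) bounds the probability of a false alarm by time $N$ by $c'N/n+o(1)$.

Let $J=(a,a+L]\subset D$. The scheme raises an alarm in $J$ whenever $\sum_J\tilde p_t\ge1$. Put $\theta=\delta\log^2n$. The inequality $e^{-x}\le1-(1-\delta/2)x$ on $[0,\delta]$ gives, for $t\in J$,
$$
\mathbb E_D\big(e^{-\theta\tilde p_t}\mid X_1,\ldots,X_{t-1}\big)\le e^{-(1-\delta/2)\theta p_t}.
$$
Markov's inequality for the resulting supermartingale yields
$$
\mathbb P_D\Big\{\sum_J\tilde p_t<1,\ \sum_Jp_t\ge1+\delta\Big\}\le e^{\theta-(1-\delta/2)(1+\delta)\theta}\le e^{-\delta\theta/4}=o(1/n).
$$
Together with (2.6), this shows that $J$ is left without an alarm with probability $o(L/n)$.

By (2.2), we can fix an integer $m>c'$ and $\beta'\in(0,\beta)$ such that
$$
(1-\beta')\{1-(1-c'/m)^m\}<\alpha .
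$$
Divide the time axis into $m$ blocks of length at most $\lceil n/m\rceil$. Start an independent copy of the basic scheme on each block, and another on $(s-L,s+L]$ for each of the $m-1$ division points $s$. The restriction of $D$ to any of these intervals again belongs to $\mathcal D_d$. Report all the alarms.

The copies on the blocks are independent, and each of the other copies makes a false alarm with probability $o(1)$. Hence $\mathrm{FAR}\le1-(1-c'/m)^m+o(1)$. Every interval of length $L$ lies in the range of one copy, and there are at most $n/L$ changes of length at least $L$. Hence $\mathrm{MR}(L)=o(1)$. Finally, decide in advance, with probability $\beta'$, to raise no alarms at all. The resulting procedure satisfies (2.1) for large $n$. ∎

**Remark 2.1.** The last randomization affects only the constant. If $c'<-\log(1-\alpha)$, it can be omitted, and the miss rate then tends to zero.

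### 2.3. Random configurations

For retrospective lower bounds, we place $K$ intervals of length $L$, called *slots*, in $\{1,\ldots,n\}$, each followed by $w$ in-control positions. We choose $D$ at random inside the union of the slots, independently and by the same rule in each slot. A slot is *full* if it is contained in $D$. A full slot is a change of length $L$, and no window meets two slots.

**Lemma 2.2.** *Call a slot typical if its observations fall in a given set. Suppose that this has probability at least $q-o(1)$, where $q>0$ is fixed. Suppose also that, given the observations of a typical slot,*

*(i) the slot is full with probability at least $\pi$;*

*(ii) each window that meets the slot is disjoint from $D$ with probability at least $\rho$.*

*If $K\pi\to\infty$ and $q\liminf K\rho>c$, then $L_n^{\rm ret}(w,1)>L$ for all large $n$.*

**Proof.** Suppose that a procedure satisfies (2.1). The two error bounds remain valid after averaging over $D$. Choose $0<q''<q'<q$ with $q''\liminf K\rho>c$. Since $K\to\infty$, at least $q'K$ slots are typical with probability $1-o(1)$.

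Let $E$ be the event that the windows of the alarms meet at least $q''K$ typical slots. Condition on the data and the randomization. Then the alarms are fixed, and the parts of $D$ in different slots are independent.

If $E$ fails and at least $q'K$ slots are typical, then by (i) a full slot is missed with conditional probability at least $1-e^{-(q'-q'')K\pi}\to1$. Therefore $\mathbb P(E)\ge1-\beta-o(1)$.

On $E$, select one alarm for each typical slot that is met. By (ii), one of these alarms is false with conditional probability at least $1-e^{-q''K\rho}$. Thus
$$
\alpha\ge(1-\beta-o(1))(1-e^{-q''K\rho}),
$$
which contradicts (2.2) for large $n$. ∎

## 3. Transient changes with arbitrary gaps

A long change is hard to tell from a cluster of shorter changes separated by single in-control observations. A procedure that must catch each of $n/L$ changes has to tolerate a fraction of order $\sqrt{\log(n/L)/L}$ of such observations. It then risks landing on one of them with each of its $n/L$ alarms. This balance leads to the exponent $2/3$.

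The following algorithm estimates the current fraction of in-control observations and makes the alarm intensity roughly inversely proportional to it. Fix $\delta\in(0,1/3)$.

(i) Choose a bounded function $z$ with
$$
\mathbb E_Gz=0,\qquad \mathbb E_Fz=1,\qquad \sigma^2:=\mathbb E_Gz^2\le(1+\delta)/\chi^2,
$$
and put $Z_t=z(X_t)$. If $\chi^2<\infty$, the function $z=(R\wedge M-\mathbb E_G(R\wedge M))/\mathrm{Cov}_G(R,R\wedge M)$ has these properties for a large constant $M$.

(ii) Set
$$
h=\log(n/L)+\log\log n,\qquad \varepsilon=\sqrt{2\sigma^2h/L},\qquad \gamma=\sqrt h/L .
$$
Starting from $r_0=0$, let $r_t$ be the point of $[0,\varepsilon/\delta]$ nearest to
$$
y_t=r_{t-1}+\gamma(Z_t-r_{t-1}).
$$

(iii) Generate alarms as in Lemma 2.1, with
$$
p_t=\frac{1+\delta}{1-3\delta}\,\frac{\varepsilon}{L}\,\Psi'(r_{t-1}),\qquad
\Psi(r)=\log(r+\delta\varepsilon)-\frac{r}{\varepsilon/\delta+\delta\varepsilon}.
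$$

**Proposition 3.1.** *Assume (A) and $\chi^2<\infty$. Then both $L=L_n^{\rm ret}(1,1)$ and $L=L_n^{\rm seq}(1,1)$ satisfy*
$$
\frac{L^3}{\lambda^2(L)}\sim\frac{2n^2\log n}{3\chi^2c^2}.
$$
*In particular, their ratio tends to one. If $\lambda_\infty>0$, both are asymptotic to*
$$
\Big(\frac{2\lambda_\infty^2}{3\chi^2c^2}\Big)^{1/3}n^{2/3}(\log n)^{1/3}.
$$

**Proof.** The function $\lambda(x)x^{-3/2}$ decreases to zero, and the ratio of its values at consecutive integers tends to one. So for each $\kappa>0$ there are integers $L=L(n)$ with
$$
\frac{n\lambda(L)}{L}\sqrt{\frac{2\log n}{3\chi^2L}}\to\kappa. \tag{3.1}
$$
For such a sequence, $L=n^{2/3+o(1)}$ and $\log(n/L)\sim\frac13\log n$. It suffices to prove that, for large $n$, $L_n^{\rm ret}(1,1)>L$ if $\kappa>c$, and $L_n^{\rm seq}(1,1)\le L$ if $\kappa<c$.

*Step 1. The lower bound.* Let $\kappa>c$, and choose $\delta\in(0,1)$ with $(1-\delta)^3\kappa>c$. Take $K=\lfloor n/(L+1)\rfloor$ slots and put
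$$
\epsilon_0=(1-\delta)\sqrt{\frac{2\log K}{\chi^2L}},\qquad \lambda_*=\lambda(L\log L)\sim\lambda(L).
$$
With probability $\delta$, a slot is of the first type and is full. Otherwise it is of the second type, and each of its points is omitted from $D$ independently with probability $\epsilon_0$. In a slot of the second type, the observations are i.i.d. with density $1+V$ relative to $G$, where $V=\epsilon_0(R-1)$. Let $\Lambda$ be the product of these densities over the slot.

We have $\mathbb E_GV=0$ and $0\le(1+V)\log(1+V)-V\le V^2$. By dominated convergence,
$$
\mathbb E_G(1+V)\log(1+V)\sim\epsilon_0^2\chi^2/2 .
$$
Also, $y\log^2y\le(y-1)^2$ for $y>0$, so $\mathbb E_G(1+V)\log^2(1+V)\le\epsilon_0^2\chi^2$. Thus, in a slot of the second type, $\log\Lambda$ has mean asymptotic to $(1-\delta)^2\log K$ and variance at most $2\log K$. Consequently,
$$
\log\Lambda/\log K\to(1-\delta)^2\quad\text{in probability}. \tag{3.2}
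$$
For large $n$ we have $\lambda_*<1$, so $1+V\le1$ on $\{R<\lambda_*\}$. By (2.3), the slot contains a value $R_t<\lambda_*$ with probability at most $1/\log L$.

The posterior probability of the first type is $\Pi=\delta/(\delta+(1-\delta)\Lambda)$. Call the slot typical if $K^{\delta-1}\le\Pi\le\delta$ and $R_t\ge\lambda_*$ throughout the slot. By (3.2), this has probability at least $1-\delta-o(1)$. A point $t$ of a typical slot lies outside $D$ with posterior probability
$$
(1-\Pi)\frac{\epsilon_0R_t}{1-\epsilon_0+\epsilon_0R_t}\ge(1-\delta)\epsilon_0\lambda_*=:\rho .
$$
By (3.1), $K\rho\to(1-\delta)^2\kappa$. Lemma 2.2 applies with $q=1-\delta$ and $\pi=K^{\delta-1}$.

*Step 2. False alarms of the algorithm.* Let $\kappa<c$, and choose $\delta\in(0,1/3)$ so small that
$$
c':=\kappa(1+\delta)^{3/2}/(1-3\delta)<c .
$$
The constants in $O(\cdot)$ below do not depend on $D$, $N$, or $a$. On $[0,\varepsilon/\delta]$ we have $0\le\Psi'\le1/(\delta\varepsilon)$, so $0\le p_t=O(1/L)$.

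The function $\Psi$ increases on $(-\delta\varepsilon,\varepsilon/\delta]$ and decreases afterwards. Moreover, $|y_t-r_{t-1}|=O(\gamma)=o(\varepsilon)$. Hence $\Psi(r_t)\ge\Psi(y_t)$. Taylor's formula and the inequality $r\Psi'(r)\le1$ give
$$
\Psi(r_t)-\Psi(r_{t-1})\ge\gamma\Psi'(r_{t-1})Z_t-\gamma-O(\gamma^2/\varepsilon^2).
$$
The oscillation of $\Psi$ on $[0,\varepsilon/\delta]$ is $O(1)$, and $\mathbb E_DZ_t=\mathbf 1\{t\notin D\}$. Summing over $t\le N$ and taking expectations, we get
$$
\sum_{t\le N,\ t\notin D}\mathbb E_D\Psi'(r_{t-1})\le N+O(N\gamma/\varepsilon^2)+O(1/\gamma)=N+o(n),
$$
because $\gamma/\varepsilon^2=O(h^{-1/2})$ and $1/\gamma\le L$. By (3.1), $n\lambda(L)\varepsilon/L\to\kappa\sigma\chi\le\kappa\sqrt{1+\delta}$. This proves (2.5).

*Step 3. Detection by the algorithm.* Let $J=(a,a+L]\subset D$, and put
$$
Q=\sum_{t\in J}r_{t-1}^2,\qquad S=\sum_{t\in J}r_{t-1}Z_t .
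$$
Sum the inequalities
$$
r_t^2\le y_t^2=r_{t-1}^2+2\gamma r_{t-1}(Z_t-r_{t-1})+O(\gamma^2)
$$
over $J$. Since $r_a\le\varepsilon/\delta$, we obtain
$$
Q\le S+O(\varepsilon^2/\gamma)+O(\gamma L)=S+O(\sqrt h). \tag{3.3}
$$

Under $G$, the function $z$ is bounded and centered, and $\varepsilon\to0$. So there are numbers $\eta_n\to0$ such that
$$
\mathbb E_Ge^{rz/\sigma^2}\le\exp\{(1+\eta_n)r^2/(2\sigma^2)\}\quad\text{for }0\le r\le\varepsilon/\delta .
$$
It follows that $\exp\{S/\sigma^2-(1+\eta_n)Q/(2\sigma^2)\}$ has expectation at most one. Outside an event of probability at most $e^{-h}=o(L/n)$, we therefore have
$$
S\le\sigma^2h+(1+\eta_n)Q/2 .
$$
With (3.3), this gives $Q\le(2+o(1))\sigma^2h=(1+o(1))L\varepsilon^2$. By the Cauchy–Schwarz inequality, the average of $r_{t-1}$ over $J$ is then at most $(1+\delta)\varepsilon$ for large $n$. Since $\Psi'$ is convex and decreasing,
$$
\sum_{t\in J}p_t\ge\frac{1+\delta}{1-3\delta}\Big(\frac1{1+2\delta}-\delta\Big)\ge1+\delta .
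$$
This proves (2.6), and Lemma 2.1 completes the proof. ∎

**Remark 3.1.** For $F=N(0,1)$ and $G=N(\mu,1)$ with $\mu>0$, Proposition 3.1 and (2.4) give $\sqrt{2\log L}=\sqrt{(4/3)\log n}-2\mu/3+o(1)$. Hence
$$
L\sim\Big(\frac{2n^2\log n}{3(e^{\mu^2}-1)c^2}\Big)^{1/3}\exp\Big\{-\frac{4\mu}{3\sqrt3}\sqrt{\log n}+\frac{\mu^2}9\Big\}.
$$

## 4. Well separated transient changes

The lower bound of Section 3 uses very short returns to the base distribution. Excluding them makes the retrospective problem easy. A sequential procedure still faces the possibility that the change has just ended.

**Proposition 4.1.** *Assume (A). Let $d/\log n\to\infty$ and $d\le n^{1/2-\eta}$ for some $\eta>0$. Then $L_n^{\rm ret}(1,d)=O(\log n)$, whereas $L=L_n^{\rm seq}(1,d)$ satisfies*
$$
\frac{L^2}{\lambda(L)}\sim\frac{2n}{(1-\lambda_\infty)c}.
$$
*In particular, if $\lambda_\infty>0$, then $L\sim\sqrt{2\lambda_\infty n/((1-\lambda_\infty)c)}$.*

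**Proof.** *Step 1. The retrospective procedure.* Since $\mathbb E_GR^{1/2}=\mathbb E_FR^{-1/2}<1$, there is an integer $v$ of order $\log n$ with $(\mathbb E_GR^{1/2})^v\le n^{-3}$. For large $n$, $v\le d$. Let $\Omega$ be the event that, for all intervals $J\subset\{1,\ldots,n\}$ of length $v$,
$$
R_J\ge1\ \text{ if }J\cap D=\varnothing,\qquad R_J<1\ \text{ if }J\subset D .
$$
By Markov's inequality, $\mathbb P_D(\Omega^c)\le n^{-2}$.

Raise an alarm at $t\in[v,n-v+1]$ if $R_J<1$ for every interval $J$ of length $v$ containing $t$. Any $t\notin D$ in this range belongs to an in-control interval of length $v$, so there are no false alarms on $\Omega$. On the same event, every change $(a,b]$ of length at least $2v$ receives an alarm at $a+v$. Hence $L_n^{\rm ret}(1,d)\le2v$ for large $n$.

For the sequential claim, as in Section 3, it suffices to consider integers $L=n^{1/2+o(1)}$ with
$$
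\frac{2n\lambda(L)}{(1-\lambda_\infty)L^2}\to\kappa, \tag{4.1}
$$
and to show that (2.1) is eventually attainable for $\kappa<c$ and unattainable for $\kappa>c$.

*Step 2. The sequential procedure.* Let $\kappa<c$. Choose $\delta\in(0,1/2)$ so small that $\lambda'=\lambda_\infty+\delta<1$ and
$$
c':=(1+2\delta)\kappa\,\frac{1-\lambda_\infty}{1-\lambda'}<c .
$$
Call $t\ge0$ a *reset* if $t\le v$ or $R_{(t-v,t]}\ge1$. Let $\tau_t$ be the distance from $t-1$ to the last reset not exceeding $t-1$. Put $B'=\{R\le\lambda'\}$, and choose $k=O(\log\log n)$ with $v(\lambda')^k\to0$. Set $p_t=0$ for $t\le v$, and otherwise
$$
p_t=\frac{2(1+2\delta)}{L^2}\,(\tau_t\wedge L)\,H_t,\qquad H_t=\prod_{i=1}^k\frac{\mathbf 1\{X_{t-i}\in B'\}}{G(B')}.
$$
Then $p_t\le(\log n)^C/L$ for a constant $C$.

Suppose that $\Omega$ holds, $t\notin D$, and $p_t>0$. Since $t-1$ is not a reset, $t=b+j$ with $1\le j\le v$, where $(a,b]$ is the last change before $t$. The time $a$ is a reset, so $\tau_t\le b-a+v$.

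The factors of $H_t$ are independent. Each has mean one under $G$ and at most $\lambda'$ under $F$. For the times $t=b+j$ just described, this gives $\mathbb E_DH_{t}\le(\lambda')^{\min(j-1,k)}$. The intervals $(a,b+v]$ belonging to different changes are disjoint, and therefore
$$
\sum_{t\le N,\ t\notin D}\mathbb E_Dp_t\le\frac{2(1+2\delta)}{L^2}(N+v)\Big(\frac1{1-\lambda'}+v(\lambda')^k\Big)+o(1).
$$
The last term accounts for $\Omega^c$. By (4.1), condition (2.5) follows.

Now let $(a,a+L]\subset D$. On $\Omega$ there are no resets in $(a+v,a+L]$, so
$$
\sum_{t=a+1}^{a+L}p_t\ge\Sigma:=\frac{2(1+2\delta)}{L^2}\sum_{t=a+v+1}^{a+L}(t-1-a-v)H_t .
$$
Here $\mathbb E_D\Sigma\to1+2\delta$. The variable $\Sigma$ depends on at most $L$ independent observations, and changing one of them changes it by at most $\Delta=(\log n)^{O(1)}/L$. The bounded differences inequality [13] states that
$$
\mathbb P_D\{\Sigma\le\mathbb E_D\Sigma-x\}\le\exp\{-2x^2/(L\Delta^2)\}\quad\text{for }x>0 .
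$$
Taking $x=\delta/2$ proves (2.6), and Lemma 2.1 applies.

*Step 3. The sequential lower bound.* Let $\kappa>c$, and choose $\delta\in(0,1/2)$ with $(1-\delta)(1-2\delta)\kappa>c$. Build $D$ from $K=\lfloor2(1-\delta)n/L\rfloor$ consecutive independent *cycles*. A cycle consists of $\xi$ out-of-control observations followed by $d$ in-control ones, where
$$
\mathbb P\{\xi=0\}=\mathbb P\{\xi=L\}=\delta,\qquad \mathbb P\{\xi=x\}=\phi:=\frac{1-2\delta}{L-1}\quad\text{for }0<x<L .
$$
We have $\mathbb E\xi=L/2$, $d=o(L)$, and $K\to\infty$. By Chebyshev's inequality, all the cycles end by time $n$ with probability $1-o(1)$, and in that case $D\in\mathcal D_d$.

Suppose that a sequential procedure satisfies (2.1), and let it raise no alarms after time $n$. Consider one cycle. Condition on the randomization and on the lengths and observations of all earlier cycles, and count time from the start of this cycle. The time $\nu$ of the next alarm is a stopping time for the new observations. Consider the two disjoint *failures*
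$$
E_1=\{\xi<\nu\le(\xi+d)\wedge L\},\qquad E_2=\{\xi=L,\ \nu>L\},
$$
with conditional probabilities $q_1$ and $q_2$. The first is a false alarm and the second is a miss. Clearly $q_2=\delta\,\mathbb P_G\{\nu>L\}$, where $\mathbb P_G$ makes all the new observations i.i.d. from $G$.

For $x<t\le x+d$, a change of measure gives
$$
\mathbb P\{\nu=t\mid\xi=x\}=\mathbb E_G(R_{x+1}\cdots R_t;\ \nu=t)\ge\lambda_\infty^{t-x-1}\,\mathbb E_G(R_t;\ \nu=t),
$$
with $0^0=1$. This is the identity used in [14, 18], applied to the end of a change. For large $n$ we have $\delta\ge\phi/(1-\lambda_\infty)$. Hence, for every $1\le t\le L$,
$$
\sum_{x=(t-d)\vee0}^{t-1}\mathbb P\{\xi=x\}\,\lambda_\infty^{t-x-1}\ge\phi':=\phi\,\frac{1-\lambda_\infty^d}{1-\lambda_\infty}.
$$
Indeed, for $t\le d$ the atom at zero makes up for the missing tail of the geometric series. With $\lambda_*=\lambda(L\log L)$, inequality (2.3) now yields
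$$
q_1\ge\phi'\,\mathbb E_G(R_\nu;\ \nu\le L)\ge\phi'\lambda_*\Big(1-\frac{q_2}\delta-\frac1{\log L}\Big).
$$
In other words,
$$
q_1+\zeta q_2\ge\rho,\qquad\text{where}\quad \rho=\phi'\lambda_*\Big(1-\frac1{\log L}\Big),\quad \zeta=\frac{\phi'\lambda_*}\delta\to0. \tag{4.2}
$$

Put $u_j=1-(1-\rho)^j$. Assign a loss according to the first cycle that fails: the loss is $1$ for $E_1$ and $u_K+\zeta$ for $E_2$. If no cycle fails, the loss is zero. We claim that, with $j$ cycles left and no failure so far, the conditional expected loss is at least $u_j$. This is trivial for $j=0$. If it holds for $j-1$, then by (4.2) the expected loss with $j$ cycles left is at least
$$
q_1+q_2(u_K+\zeta)+(1-q_1-q_2)u_{j-1}\ge u_{j-1}+(1-u_{j-1})(q_1+\zeta q_2)\ge u_j .
$$
On the other hand, (2.1) bounds the total expected loss by $\alpha+(u_K+\zeta)\beta+o(1)$. Thus $\alpha\ge(1-\beta)u_K-o(1)$. Since $K\rho\to(1-\delta)(1-2\delta)\kappa>c$, this contradicts (2.2) for large $n$. ∎

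**Remark 4.1.** For $F=N(0,1)$ and $G=N(\mu,1)$ with $\mu>0$, Proposition 4.1 and (2.4) give
$$
L_n^{\rm seq}(1,d)\sim\sqrt{2n/c}\;\exp\{-\tfrac{\mu}{2}\sqrt{\log n}\}.
$$

## 5. Wider windows. From polynomial to logarithmic durations

We return to arbitrary gaps and let $w\sim\omega\log n$ for a fixed $\omega>0$. In place of (A), assume that
$$
\psi(s)=\log\mathbb E_GR^s<\infty\quad\text{for all real }s. \tag{B}
$$
The function $\psi$ is smooth and strictly convex. It vanishes at $0$ and $1$, and $\psi'(0)=-I$, where $I=\mathbb E_G\log(g/f)$. For $\ell>0$, define
$$
\Gamma_-(\ell)=\inf_{s>0}\frac{\ell+\omega\psi(-s)}s,\qquad
\Gamma_+(\ell)=\min_{1\le s\le2}\frac{\ell+\omega\psi(s)}s, \tag{5.1}
$$
$$
\Phi(\ell)=\ell+\Gamma_-(\ell)+\Gamma_+(\ell).
$$
Informally, $n^{-\Gamma_-}$ is the smallest likelihood ratio of a window inside a change of length $n^\ell$. The fraction of in-control windows that can be hidden in such a change is $n^{-\Gamma_+}$. In the normal case, the latter is the detection boundary of [5, 10].

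Both functions in (5.1) are positive, nondecreasing, and concave. Moreover, $\Gamma_-(0+)=\omega I$, $\Gamma_+(0+)=0$, and $\Gamma_+(\ell)>\ell/2$. Hence, if $\omega I<1$, the equation $\Phi(\ell)=1$ has a unique root $\ell^*$, and $0<\ell^*<2/3$.

**Proposition 5.1.** *Assume (B), and let $w\sim\omega\log n$ with $\omega>0$.*

1. *If $\omega I<1$, both $L_n^{\rm ret}(w,1)$ and $L_n^{\rm seq}(w,1)$ equal $n^{\ell^*+o(1)}$.*
2. *If $\omega I>1$, both are $O(\log n)$.*

**Proof.** In Steps 1–3, write $\Gamma_\pm=\Gamma_\pm(\ell)$, and let $s\in[1,2]$ attain the minimum in (5.1).

*Step 1. The lower bound.* Let $0<\ell<\ell^*$, and choose $\eta>0$ with $\Phi(\ell)+2\eta<1$. Take $L=\lceil n^\ell\rceil$, $K=\lfloor n/(L+w)\rfloor$, and $\epsilon_0=n^{-\Gamma_+-\eta}$.

The windows that meet a slot fall into $w$ classes according to their position in the slot modulo $w$. Each class cuts the slot into disjoint *pieces* of length at most $w$. With probability $1/2$, make the slot full. Otherwise choose a class uniformly, and omit each of its pieces from $D$ independently with probability $\epsilon_0$. Relative to a full slot, class $i$ has the likelihood ratio
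$$
\Lambda_i=\prod_J\big(1+\epsilon_0(R_J-1)\big),
$$
where $J$ runs over its pieces.

The squared Hellinger distance is subadditive over products, and $(\sqrt{1+x}-1)^2\le\min(|x|,x^2)\le|x|^s$ for $x\ge-1$. Since $\psi(s)\ge0$, we get
$$
\mathbb E_G(\sqrt{\Lambda_i}-1)^2\le\sum_J\epsilon_0^s\,\mathbb E_G|R_J-1|^s\le2L\epsilon_0^se^{w\psi(s)}=n^{-s\eta+o(1)}. \tag{5.2}
$$
Next, choose $s'>0$ with $\ell+\omega\psi(-s')<s'(\Gamma_-+\eta)$. There are at most $L+w$ pieces in all classes together, and $\psi(-s')\ge0$. By Markov's inequality,
$$
\mathbb P_G\Big\{\min_JR_J<n^{-\Gamma_--\eta}\Big\}\le(L+w)\,e^{w\psi(-s')}\,n^{-s'(\Gamma_-+\eta)}\to0. \tag{5.3}
$$

Call the slot typical if $1/2\le\Lambda_i\le2$ for all $i$ and $R_J\ge n^{-\Gamma_--\eta}$ for all pieces. By (5.2) and (5.3), this has probability at least $1/2-o(1)$. A typical slot is full with posterior probability at least $1/3$, and each class has posterior probability at least $1/(6w)$. Given its class, a piece $J$ is omitted with posterior probability
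$$
\frac{\epsilon_0R_J}{1-\epsilon_0+\epsilon_0R_J}\ge n^{-\Gamma_+-\Gamma_--2\eta}.
$$
Thus Lemma 2.2 applies with $\pi=1/3$ and $K\rho=n^{1-\Phi(\ell)-2\eta+o(1)}\to\infty$. It gives $L_n^{\rm ret}(w,1)>n^\ell$ for large $n$.

*Step 2. A sequential procedure and its miss rate.* Let $\ell^*<\ell<1$, and choose $\eta\in(0,1/2)$ with $\Phi(\ell)-2\eta\Gamma_->1$. Put $m=\lceil n^\ell\rceil$. Divide the time axis into *cells* of $m$ consecutive disjoint windows, ignoring an incomplete last cell. Every change of length at least $2mw$ contains a cell.

Cramér's theorem ([4], Lemma 2.2.5 and Corollary 2.2.19) states that, for a window $J$ and each real $y$,
$$
w^{-1}\log\mathbb P_G\{-\log R_J\ge wy\}\to-\mathcal I(y),\qquad \mathcal I(y)=\sup_{s'\ge0}\{s'y-\psi(-s')\}.
$$
The function $\mathcal I$ is convex, $\mathcal I(0)=0$, and $\mathcal I(\Gamma_-/\omega)\le\ell/\omega$ by (5.1). Taking $y=(1-\eta)\Gamma_-/\omega$, we obtain, for large $n$,
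$$
\mathbb P_G\{R_J\le n^{-(1-2\eta)\Gamma_-}\}\ge n^{-(1-\eta)\ell+o(1)}\ge u:=\frac{2\log n}m .
$$
Call a window *marked* if $R_J\le n^{-(1-2\eta)\Gamma_-}$ and an independent coin shows heads. Choose the coin so that a window contained in $D$ is marked with probability exactly $u$. An in-control window is then marked with probability at most $un^{-(1-2\eta)\Gamma_-}$.

Define $\varepsilon=n^{-\Gamma_++o(1)}$ by $m\varepsilon^se^{w\psi(s)}=1$. For the windows $J_1,\ldots,J_m$ of a cell, put
$$
Z_i=\min(\varepsilon R_{J_i},1),\qquad \bar Z_i=Z_i-\mathbb E_GZ_i .
$$
Let $\nu$ be the first $i$ with $\bar Z_1+\cdots+\bar Z_i>2\log n$, and let $\nu=m$ if there is none. Raise an alarm at the right end of every marked window $J_i$ with $i\le\nu$.

Suppose that the cell is contained in $D$. Since $e^x\le1+x+x^2$ for $x\le1$ and $Z_i^2\le(\varepsilon R_{J_i})^s$, we have $\mathbb E_Ge^{\bar Z_i}\le1+1/m$. By Doob's inequality, $\nu<m$ with probability at most $en^{-2}$. The cell has no marked window with probability $(1-u)^m\le n^{-2}$. Hence $\mathrm{MR}(2mw)\to0$.

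*Step 3. False alarms of this procedure.* We first bound the drift $\Delta=\mathbb E_F\bar Z_i$ of an in-control window $J=J_i$. Put $Y=\varepsilon R_J$. Let $\mathbb E_s$ refer to i.i.d. observations with density $R^se^{-\psi(s)}$ relative to $G$. Then
$$
\varepsilon\,\mathbb E_FZ_i=\mathbb E_G\min(Y,Y^2)=m^{-1}\,\mathbb E_s\min(Y^{1-s},Y^{2-s}).
$$
Under the tilted law, $\log Y/\log n$ converges in probability to $y_0=\omega\psi'(s)-\Gamma_+$. The derivative at $s$ of the function minimized in (5.1) is $y_0/s$. Hence $y_0=0$ if $1<s<2$, $y_0\ge0$ if $s=1$, and $y_0\le0$ if $s=2$. In each case,
$$
\min\{(1-s)y_0,\,(2-s)y_0\}=0 .
$$
It follows that $\mathbb E_FZ_i\ge n^{\Gamma_+-\ell+o(1)}$. Since $\mathbb E_GZ_i\le\varepsilon$ and $2\Gamma_+>\ell$, we conclude that
$$
\Delta\ge n^{\Gamma_+-\ell+o(1)}.
$$

The ratio $R$ is stochastically larger under $F$ than under $G$, and $Z_i$ is nondecreasing in each $R_t$. Therefore $\mathbb E_D\bar Z_i\ge0$ for every window, including those that are only partly in $D$. The event $\{i\le\nu\}$ is determined by the earlier windows, so in each cell
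$$
\Delta\sum_{i:\,J_i\cap D=\varnothing}\mathbb P_D\{i\le\nu\}\le\mathbb E_D\sum_{i\le\nu}\bar Z_i\le2\log n+1 .
$$
There are at most $n/m$ cells. Uniformly in $D$, the expected number of false alarms is thus at most
$$
\frac nm\cdot\frac{2\log n+1}{\Delta}\cdot un^{-(1-2\eta)\Gamma_-}\le n^{1-\Phi(\ell)+2\eta\Gamma_-+o(1)}\to0 .
$$
Hence $L_n^{\rm seq}(w,1)\le2mw=n^{\ell+o(1)}$. Together with Step 1, this proves the first assertion.

*Step 4. The case $\omega I>1$.* Raise an alarm at $t\ge w$ if $R_{(t-w,t]}\le\alpha/n$. An in-control window satisfies this inequality with probability at most $\alpha/n$, so $\mathrm{FAR}\le\alpha$. For a window $J\subset D$ and $s'>0$,
$$
\mathbb P_G\{R_J>\alpha/n\}\le(n/\alpha)^{s'}e^{w\psi(s')}=n^{s'+\omega\psi(s')+o(1)}.
$$
Since $\omega\psi'(0)<-1$, a small fixed $s'$ makes this at most $n^{-\eta}$ for some $\eta>0$ and all large $n$. A change that contains $\lceil2/\eta\rceil$ disjoint windows is then missed with probability at most $n^{-2}$. There are at most $n$ changes, and the second assertion follows. ∎

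**Remark 5.1.** (i) Let $F=N(0,1)$ and $G=N(\mu,1)$ with $\mu>0$, and put $\theta=\omega I=\omega\mu^2/2$. Then $\omega\psi(s)=\theta s(s-1)$ and $\Phi(\ell)=(\sqrt\ell+\sqrt\theta)^2+\Gamma_+(\ell)$. The minimum defining $\Gamma_+$ is attained at $s=2$, inside $(1,2)$, or at $s=1$. Accordingly,
$$
\sqrt{\ell^*}=\begin{cases}
\frac13\big(\sqrt{6-8\theta}-2\sqrt\theta\big), & 0<\theta\le1/12,\\[1mm]
\sqrt{1+4\theta}-2\sqrt\theta, & 1/12\le\theta\le1/5,\\[1mm]
\frac12\big(\sqrt{2-\theta}-\sqrt\theta\big), & 1/5\le\theta<1 .
\end{cases}
$$
The exponent $\ell^*$ decreases continuously from the value $2/3$ of Section 3 to zero at the resolution of the CUSUM.

(ii) In this example, a moving sum of $w$ observations with a constant threshold has a strictly larger exponent for every $\theta\in(0,1)$. Control of FAR over $\lfloor n/w\rfloor$ disjoint windows at $D=\varnothing$ forces a standardized threshold of at least $(1-o(1))\sqrt{2\log n}$. Any window then crosses it with probability at most $n^{-(1-\sqrt\theta)^2+o(1)}$. The rule therefore needs $L\ge n^{(1-\sqrt\theta)^2-o(1)}$, whereas $\ell^*<(1-\sqrt\theta)^2$ because $\Gamma_+>0$.
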